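# Estimating the total mean of high valued observations under any integrable error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y_i=\mu_i+Z_i$, $i=1,\dots,n$, where the $\mu_i$ are arbitrary constants and the $Z_i$ are i.i.d. with law $Q$. We estimate $S_C=\sum\mu_iI(Y_i>C)$, simultaneously for all $C$, when $Q$ is known or is observed through an independent sample of $n$ errors. For every $Q$ with a finite mean, a minimum distance estimator has error $o(n)$ uniformly in the $\mu_i$. Over a class of centered error laws, uniform consistency is possible if and only if the class is uniformly integrable. A moment of order $p>1$ gives a polynomial rate that depends on $Q$ only through that moment. No density is required, and the distribution of the means need not be identifiable. For known laws with a bounded density and a bounded $p$th moment, the worst case minimax error per observation is $n^{-(p-1)/(2p)}$ up to logarithms. Without the density bound the exponent is at most half as large; its exact value is left open.

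**Keywords:** Regression to the mean; Empirical Bayes; Tweedie's formula; Kolmogorov distance.

## 1 Introduction

A functional of a mixing distribution may be much easier to estimate than the distribution itself. Let $Y=\mu+Z$, where $\mu\sim G$ and $Z\sim Q$ are independent. Recovering $G$ from $F=G*Q$ is a deconvolution problem. Its rate is logarithmic for normal $Q$, see Fan (1991), and $G$ is not identifiable when the characteristic function $\phi$ of $Q$ vanishes on an interval. Yet for standard normal $Q$, Tweedie's formula (Robbins, 1956) gives $E[Z\,I(Y>C)]=f(C)$, where $f$ is the density of $F$. We ask whether the good behavior of this functional is an accident of normality.

We work in the compound setting. The observations are $Y_i=\mu_i+Z_i$, where $\mu\in\mathbb R^n$ is unrestricted and the $Z_i$ are i.i.d. $Q$. The target is the total signal among the items that pass a threshold,
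$$S_C=\sum_{i=1}^n\mu_iI(Y_i>C).\tag{1.1}$$
This is the baseline needed when the items with the highest scores are treated and then measured again. A comparison with their first scores confuses the treatment with regression to the mean. See Robbins and Zhang (1988), and Zhang (2005) for the general theory of such sums.

Greenshtein, Park and Ritov (2008) estimated (1.1) for normal errors, using a kernel estimate of $f(C)$. They pointed out that their basic identity requires normality. Chen, Lei, Sudijono, Sun and Xie (2025) obtain nearly parametric rates in the normal model with the sinc kernel, and also treat approximately normal and Poisson data.

Several results are available for other additive errors. Averkamp and Houdré (2006) give exact Stein identities for infinitely divisible and uniform laws. Raphan and Simoncelli (2011) express the posterior mean through the Fourier multiplier $\phi'/\phi$, and Torres (2026) studies the existence and computation of such operators. Müller, Abramson and Azari (2003) treat small errors, and Fathi, Goldstein, Reinert and Saumard (2022) bound the bias of the normal identity by a distance from normality. To our knowledge, no earlier result gives even consistency for (1.1) with arbitrary means and a general error law.

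We measure an estimator by
$$\mathcal R_n(\hat S,Q)=\sup_{\mu\in\mathbb R^n}\ \frac1nE\sup_C|\hat S_C-S_C|.\tag{1.2}$$
The inner supremum covers thresholds chosen from the data. Our main result is that (1.2) can be made to vanish exactly when $Q$ has a finite mean. One estimator achieves this for all such $Q$, given a sample of $n$ pure errors, such as negative controls. If the errors have a moment of order $p>1$, its rate is polynomial, with a constant that is otherwise distribution free.

The main difficulty is the sharp threshold. Without a bounded density, the observations can accumulate near $C$ on arbitrarily many scales. Fourier analysis gives the same small bound at each scale, and these bounds cannot be summed. We show that, outside a controlled number of scales, the measures have an arithmetic structure which makes the errors summable. The difficulty is real: it forces a polynomially slower minimax rate.

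Since (1.2) is normalized by $n$, our bounds are informative when the selected fraction is not too small. They do not replace the bound of Greenshtein, Park and Ritov for sparse normal means and very high thresholds.

Section 2 gives the estimator and the main theorems. Section 3 proves the convolution inequality on which they rest. Section 4 treats bounded densities and lower bounds.

## 2 Estimation

For a finite signed measure $m$ on the line, let $|m|$ be its variation measure, $\|m\|$ its total variation norm, and $\phi_m(t)=\int e^{ity}m(dy)$. We write $fm$ for the measure $f(y)m(dy)$, and put
$$\|m\|_K=\sup_C|m(C,\infty)|,\qquad Dm(dz)=z\,m(dz).$$
Then $\|m*m'\|_K\le\|m\|_K\|m'\|$ and $\phi_{Dm}=-i\phi_m'$. Constants implied by $\lesssim$ depend only on the parameters $p,c,k,B$ of the statement being proved.

Let $G_n$ and $F_n$ be the empirical distributions of the $\mu_i$ and the $Y_i$, and let $\rho_n=n^{-1}\sum Z_i\delta_{Y_i}$. Then
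$$S_C=\sum Y_iI(Y_i>C)-n\rho_n(C,\infty),\qquad EF_n=G_n*Q,\qquad E\rho_n=G_n*DQ.\tag{2.3}$$

Let $Q_n$ be the empirical distribution of an independent sample $Z_1',\dots,Z_n'$ from $Q$. If $Q$ is known, this sample can be simulated. Following Deely and Kruse (1968), let $\hat G$ minimize $\|G*Q_n-F_n\|_K$ over probability measures $G$. Our estimator is
$$\hat S_C=\sum Y_iI(Y_i>C)-n\,(\hat G*DQ_n)(C,\infty).\tag{2.4}$$
The criterion depends on $G$ only through the masses of the points $Y_i-Z_j'$ and of the open intervals that they determine. Thus $\hat G$ solves a linear program with $O(n^2)$ variables. Any measurable choice of minimizer will do.

In general $\hat G$ is not close to $G_n$. The following inequality shows that this does not matter. For $p>1$ put
$$q=1-\frac1p,\qquad c_p=\frac{q^2}{(2+q)(4+q)}.$$

**Theorem 1:** Let $\Delta$ be a signed measure with $\|\Delta\|\le1$.

(i) For every uniformly integrable class $\mathcal Q$ of laws there is a bounded nondecreasing function $\Omega$, with $\Omega(\eta)\to0$ as $\eta\to0$, such that for all such $\Delta$ and all $Q\in\mathcal Q$,
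$$\|\Delta*DQ\|_K\le\Omega(\|\Delta*Q\|_K).$$

(ii) If $p>1$, $E|Z|^p\le1$ and $0<c<c_p$, then $\|\Delta*DQ\|_K\lesssim\|\Delta*Q\|_K^{\,c}$.

The proof is in Section 3. The statistical consequence is as follows.

**Theorem 2:**

(i) If $\mathcal Q$ is uniformly integrable, the estimator (2.4) satisfies $\sup_{Q\in\mathcal Q}\mathcal R_n(\hat S,Q)\to0$.

(ii) For $p>1$ and $0<c<c_p$, and for every $Q$ and $n$,
$$\mathcal R_n(\hat S,Q)\lesssim(E|Z|^p)^{1/p}\,n^{-c/2}.$$

(iii) Conversely, allow the estimator $\tilde S$ to depend on $Q$. If $E|Z|=\infty$, its risk is infinite. If $\mathcal Q$ is a class of mean zero laws and $\sup_{Q\in\mathcal Q}\inf_{\tilde S}\mathcal R_n(\tilde S,Q)\to0$, then $\mathcal Q$ is uniformly integrable.

**Proof:** For independent pairs $(X_i,\xi_i)$ with $\xi_i$ integrable,
$$E\sup_C\Big|\sum_i\{\xi_iI(X_i>C)-E\xi_iI(X_i>C)\}\Big|\le4E\Big(\sum_i\xi_i^2\Big)^{1/2}.$$
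To see this, symmetrize, order the terms by $X_i$, and apply Doob's inequality to the random signs. Hence $E\|F_n-G_n*Q\|_K$ and $E\|Q_n-Q\|_K$ are at most $4n^{-1/2}$, and for every $L>0$,
$$E\|\rho_n-G_n*DQ\|_K+E\|DQ_n-DQ\|_K\le8\{Ln^{-1/2}+E|Z|I(|Z|>L)\}.\tag{2.5}$$
With $L=n^{1/4}$, this tends to zero uniformly over a uniformly integrable class. If $E|Z|^p\le1$, the choice $L=n^{1/(2p)}$ bounds it by $16n^{-q/2}$.

Put $\Delta=(G_n-\hat G)/2$. Since $G_n$ competes in the definition of $\hat G$,
$$\|\Delta*Q\|_K\le\|F_n-G_n*Q\|_K+\|Q_n-Q\|_K,$$
so $E\|\Delta*Q\|_K\le8n^{-1/2}$. By (2.3) and (2.4),
$$\frac1n\sup_C|\hat S_C-S_C|\le\|\rho_n-G_n*DQ\|_K+2\|\Delta*DQ\|_K+\|DQ_n-DQ\|_K.$$
Part (i) follows from Theorem 1(i) and Markov's inequality. Part (ii) follows, after rescaling, from Theorem 1(ii) and Jensen's inequality.

For (iii), suppose that $\mathcal R_n(\tilde S,Q)\le\epsilon<\infty$. Letting $C\to-\infty$ gives a statistic $T$ with $E|T-\sum\mu_i|\le n\epsilon$ for all $\mu$. Now draw the $\mu_i$ independently from $Q$. Interchanging $\mu$ and $Z$ leaves the data unchanged, so also $E|T-\sum Z_i|\le n\epsilon$. The variables $X_i=\mu_i-Z_i$ are independent and symmetric. Conditioning on their absolute values gives
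$$E\max_i|X_i|\le E\Big|\sum X_i\Big|\le2n\epsilon.$$
In particular $E|Z|<\infty$. For $L=4n^2\epsilon$ we have $P(|X_1|>L)\le1/(2n)$, and so
$$2n\epsilon\ge n\,E[|X_1|I(|X_1|>L)]\,P(|X_1|\le L)^{n-1}\ge\frac n2E[|X_1|I(|X_1|>L)].$$
If $EZ=0$, Jensen's inequality gives $E(|Z|-L)_+\le4\epsilon$. As $L$ depends only on $n$ and $\epsilon$, uniform integrability follows. □

**Remark 1.** Selection by a half line is essential. Let $Z=\pm1$ with equal probabilities, and let $G$ be uniform on a long stretch of $4\mathbb Z$, or on the same stretch shifted by 2. The two laws of $Y$ are arbitrarily close in total variation. But $E[Z\,I(Y\equiv1\bmod4)]$ equals $1/2$ in the first case and $-1/2$ in the second. So Theorem 1 fails for general selection sets.

### 2.1 A Tweedie formula for a general error law

By duality, Theorem 1 also yields a formula that is linear in $F$.

**Corollary 1:** Let $p>1$, $E|Z|^p\le1$, $0<c<c_p$ and $0<\eta<1$. There is a finitely supported signed measure $\lambda$, depending only on $Q$ and $\eta$, with $\|\lambda\|\le1/\eta$ and $\|DQ-\lambda*Q\|_K\lesssim\eta^c$. Consequently, for all $G$ and $C$,
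$$\Big|E[Z\,I(Y>C)]-\int P(Y>C-x)\,\lambda(dx)\Big|\lesssim\eta^c.$$

**Proof:** Let $d$ be the infimum of $\|DQ-\lambda*Q\|_K$ over these $\lambda$, and assume $d>0$. Identify a measure $m$ with the bounded function $C\mapsto m(C,\infty)$. The Hahn–Banach theorem gives a functional $\mathcal L$ of norm one on the bounded functions with
$$1\ge\mathcal L(DQ)\ge d+\eta^{-1}\sup_x|\mathcal L(\delta_x*Q)|.$$
The function $u(x)=\mathcal L(\delta_x)$ has variation at most 1. Also $\mathcal L(m)=\int u\,dm$, since both sides are continuous in $\|\cdot\|_K$ and finitely supported measures are dense. Thus $E[Zu(Z)]\ge d$ and $\sup_x|Eu(x+Z)|\le\eta$. In particular $|u(-\infty)|\le\eta$.

Round the two monotone parts of $u-u(-\infty)$ down to multiples of $\eta$. This gives a step function $\tilde u$, within $2\eta$ of $u$, that vanishes near $-\infty$ and has variation at most 1. Write $\tilde u(y)=\tilde u(y-)+m\{y\}$, with $m$ finitely supported, and put
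$$u_\delta(y)=\tilde u(y-)+m[y,y+\delta).$$
For small $\delta$ this is a left continuous step function with the same variation as $\tilde u$. So $u_\delta(y)=\Delta(-y,\infty)$ with $\|\Delta\|\le1$.

We have $|E\tilde u(x+Z)|\le3\eta$ for all $x$, and the same holds for left limits. Hence the convolution of $m$ with the law of $-Z$ has atoms of size at most $6\eta$. For small $\delta$ it follows that $\|\Delta*Q\|_K=\sup_x|Eu_\delta(x+Z)|\le10\eta$. Theorem 1 gives $E[Zu_\delta(Z)]\lesssim\eta^c$. Letting $\delta\to0$, we obtain $d-2\eta\lesssim\eta^c$. □

**Remark 2.** The corollary allows independent errors with different known laws $Q_i$, each with $E|Z_i|^p\le1$. Use $\sum_i\{Y_iI(Y_i>C)-\lambda_i(C-Y_i,\infty)\}$, with $\eta=n^{-1/(2+2c)}$. For each fixed $C$, its mean absolute error per observation is $\lesssim\eta^c+\eta^{-1}n^{-1/2}+n^{-q/2}\lesssim n^{-c/(2+2c)}$.

## 3 The convolution inequality

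Fix an integer $k\ge2$. For a positive measure $R$ and $L\ge1$, put
$$T_L(R)=\int|z|\min(1,|z|/L)^{k-1}R(dz).$$

**Proposition 1:** Let $E|Z|\le1$ and $\|\Delta\|\le1$. Let $\kappa=2^{-N}$, where the integer $N$ exceeds an absolute constant, and suppose $\|\Delta*Q\|_K\le\eta\le\kappa^7$. Then for all $L,L'\ge1$ and $0<\theta\le1/2$,
$$\|\Delta*DQ\|_K\lesssim LN^2\sqrt\kappa+T_L(Q)+\frac{N^2}{\kappa^2}\Big\{L'\theta\log\frac1\theta+T_{L'}(Q)+\frac\eta{\theta^2}\Big\}.\tag{3.6}$$

**Proof of Theorem 1:** For (i), rescale so that $E|Z|\le1$ on $\mathcal Q$, and take $k=2$. Then $\|\Delta*DQ\|_K\le1$, and $T_L(Q)\to0$ uniformly on $\mathcal Q$ as $L\to\infty$. Choosing $L,\kappa,L',\theta,\eta$ in this order makes (3.6) as small as we wish.

For (ii), take $k=\lceil p\rceil$, so that $T_L(Q)\le L^{1-p}$. We may assume that $\eta$ is small. Let $\gamma=2q/\{(2+q)(4+q)\}\le2/15$, and choose
$$\kappa\in[\eta^\gamma,2\eta^\gamma),\qquad L=\kappa^{-1/(2p)},\qquad\theta=\eta^{1/(2+q)},\qquad L'=\theta^{-1/p}.$$
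Then $\eta\le\kappa^7$, and (3.6) is $\lesssim\eta^{c_p}\log^3(1/\eta)$. □

The rest of this section proves the proposition. Put
$$\Psi=\Delta*Q,\qquad\rho=\Delta*DQ,\qquad M=1/\kappa,\qquad J=M^2N^2.$$
Both measures have total variation at most 1. By translating $\Delta$, it suffices to bound $|\rho(0,\infty)|$.

### 3.1 A single scale

The first lemma handles the zeros of a characteristic function. It uses piecewise polynomial approximation, a device familiar from Yomdin (1983).

**Lemma 1:** Let $R$ be a positive measure with $\|R\|\le1$ and $\|DR\|\le1$. For $0\le\beta\le1$, $0<\theta\le1/2$, $L\ge1$ and any interval $I$ of length one,
$$\int_I|\phi_R'|\min\Big(\beta,\frac\theta{|\phi_R|}\Big)dt\le K_0\,k\,\{L\theta\log(1/\theta)+\beta T_L(R)\},$$
where $K_0$ is an absolute constant.

**Proof:** Write $T=T_L(R)$, and divide $I$ into $\lceil L\rceil$ equal pieces. On one piece, let $P$ be the Taylor polynomial of degree $k-1$ of the Fourier transform of $1_{[-L,L]}R$, taken at an endpoint. On that piece,
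$$|P|\le e,\qquad|\phi_R-P|\le T/L,\qquad|\phi_R'-P'|\le T.$$
Hence the integrand is at most $\beta T+|P'|\,h(|P|)$, where
$$h(x)=\beta I(x\le2T/L)+\min(1,2\theta/x).$$
The function $h$ is nonincreasing. The real and imaginary parts of $P$ each have at most $k$ intervals of monotonicity. Changing variables in each of them,
$$\int|P'|\,h(|P|)\,dt\le2k\int_{-e}^eh(|x|)\,dx\le2k\Big\{\frac{4\beta T}L+4\theta\Big(1+\log\frac e{2\theta}\Big)\Big\}.$$
Now sum over the pieces. □

Let $w_\ell$ be the Cauchy law with density $\ell/\{\pi(1+\ell^2t^2)\}$. Summing Lemma 1 over unit intervals shows that, for any measurable function $a$ with $|a|\le\beta$,
$$\int|a\phi_R'|\,dw_\ell\lesssim(1+\ell)\{L\theta\log(1/\theta)+\beta T_L(R)\}+w_\ell\{|a\phi_R|>\theta\}.\tag{3.7}$$
For a fixed smooth compactly supported $\chi$, Fourier inversion gives
$$\Big|\int\chi(y/\ell)\,m(dy)\Big|\lesssim\int|\phi_m|\,dw_\ell.\tag{3.8}$$
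Next, suppose that $0\le f\le1$ and that $f$ has variation $\lesssim1$ on every interval of length $\ell$. Then $y\mapsto e^{-|x-y|/\ell}f(y)$ has total variation $\lesssim1$, so its integral against $\Psi$ is $\lesssim\eta$ in absolute value. Therefore
$$\int|\phi_{f\Psi}|^2dw_\ell=\iint e^{-|x-y|/\ell}f(x)f(y)\,\Psi(dx)\Psi(dy)\lesssim\eta\,\|f\Psi\|.\tag{3.9}$$

Fix a smooth nondecreasing $\zeta$, equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. Put $\sigma(y)=\zeta(y)-\zeta(y/2)$. For an integer $r_0<0$,
$$\zeta(y/2^{r_0})=\zeta(\kappa y)+\sum_{r=r_0}^{N-1}\sigma(y/2^r).\tag{3.10}$$
The left side tends to $I(y>0)$ as $r_0\to-\infty$. So it suffices to bound its $\rho$-integral uniformly in $r_0$.

The first term on the right contributes $\lesssim\kappa$. Indeed, replacing $\rho$ by $\rho*Q$ changes its integral by $\lesssim\kappa$, and $\|\rho*Q\|_K=\|\Psi*DQ\|_K\le\eta$.

For a single scale $r$, use (3.8), then (3.7) with $a=\phi_\Delta$ and $R=Q$, and then (3.9) with $f=1$. This gives
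$$\Big|\int\sigma(y/2^r)\rho(dy)\Big|\lesssim(1+2^r)\Big\{L'\theta\log\frac1\theta+T_{L'}(Q)+\frac\eta{\theta^2}\Big\}.\tag{3.11}$$
We will use (3.11) at only $O(J)$ scales.

### 3.2 Good scales

Arithmetic structure underlies the uniform limit theorems of Arak and Zaitsev (1988). The greedy construction below is in their spirit, and in that of Tao and Vu (2009).

Let $\nu=|\Delta|+Q+|DQ|$, so that $\|\nu\|\le3$. For a set $A$, let $jA$ be its $j$-fold sumset, with $0A=\{0\}$. Let $[A]_t$ be the closed $t$-neighborhood of $A$.

We construct finite symmetric sets $\{0\}\subset A_{r_0}\subset\dots\subset A_{-1}$ such that
$$\nu\big([x+MA_r]_{2^{r+2}}\setminus[A_r]_{2^{r+2}}\big)\le\kappa\qquad\text{for all }x\in\mathbb R.\tag{3.12}$$
Start with $A=\{0\}$ and go through the scales in increasing order. While (3.12) fails at the current scale for some $x$, replace $A$ by $MA+\{0,x,-x\}$. Each replacement increases $\nu([A]_{2^{r+2}})$ by more than $\kappa$, and passing to the next scale does not decrease it. So there are at most $3M$ replacements in all.

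It follows that each element of $\Lambda=4MA_{-1}$ is an integer combination of at most $3M$ fixed numbers, with coefficients bounded by $4M^{3M+1}$. We claim that $\Lambda$ meets only $O(M^2N)$ of the shells $\{2^j\le|y|<2^{j+1}\}$. If it meets $2d$ shells, it contains $d$ positive elements, each more than twice the preceding one. Their $2^d$ subset sums are distinct. Counting coefficients gives
$$2^d\le(8dM^{3M+1}+1)^{3M},$$
and hence $d\lesssim M^2N$.

Put $H_r=2MA_r$ and
$$W_r=\{y:\ \kappa2^r<\operatorname{dist}(y,H_r)\le2^{r+2}\}.$$
The ratio $\operatorname{dist}(y,H_r)/2^r$ is at least halved when $r$ increases by one. So each point lies in at most $N+2$ of the sets $W_r$, and $\sum_r\nu(W_r)\lesssim N$.

Call a scale $r$ in (3.10) *good* if

- $r<0$,
- $\nu(W_r)\le\kappa$, and
- $\Lambda$ has no element with $\kappa2^r<|y|\le2^{r+4}$.

Each shell that meets $\Lambda$ spoils $O(N)$ scales. Hence the sum of $1+2^r$ over the scales that are not good is $\lesssim J$. By (3.11), their total contribution is bounded by the last term of (3.6).

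Divide the good scales into maximal runs of consecutive scales on which $A_r$ is constant. Cut each run into *blocks*, ending a block as soon as the sum of its $\nu(W_r)$ reaches $\kappa$. There are $O(J)$ blocks, and in each of them this sum is at most $2\kappa$.

### 3.3 A product rule on a block

Fix a block $r_1\le r\le r_2$. Let $A$ and $H$ be its common values of $A_r$ and $H_r$, and put
$$\ell_1=2^{r_1},\qquad\ell=2^{r_2},\qquad\delta=\kappa\ell_1,$$
$$W=\bigcup_{r=r_1}^{r_2}W_r=\{y:\delta<\operatorname{dist}(y,H)\le4\ell\},\qquad\alpha=\nu(W),\qquad U=[A]_{4\ell}\setminus W.$$
Below, $\sum$ without an index denotes summation over the blocks. We have $\alpha\le2\kappa$ and $\sum\alpha\lesssim N$.

Since $H-H\subset\Lambda$, the block has a gap property: *two points of $H$ within $16\ell$ of each other are within $\delta$*. Consequently,
$$|x|-\delta\le\operatorname{dist}(\gamma+x,H)\le|x|\qquad\text{for }\gamma\in H,\ |x|\le4\ell.\tag{3.13}$$
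This yields
$$U\subset[A]_{2\delta},\qquad H+[\ell_1/4,3\ell]\subset W.\tag{3.14}$$
By (3.12) at the scale $r_2$, we also have
$$\nu([x+MA]_{4\ell}\setminus U)\le3\kappa\qquad\text{for all }x.\tag{3.15}$$

The block contributes to (3.10) the function $s(y)=\zeta(y/\ell_1)-\zeta(y/(2\ell))$. It takes values in $[0,1]$, is supported on $[\ell_1/2,2\ell]$, has Lipschitz constant $\lesssim1/\ell_1$, and is nonincreasing on $[\ell_1,\infty)$. We extend it to a nearly $A$-periodic function,
$$v(y)=\max_{0\le j\le M}\ \max_{\gamma\in jA}\ (1-j/M)\,s(y-\gamma).$$
Then $v$ has Lipschitz constant $\lesssim1/\ell_1$, and $|v(y+a)-v(y)|\le\kappa$ for $a\in A$. By (3.14), $v$ vanishes off $W$, and so it vanishes on $U$.

If $v(y)\ne0$, then (3.13) gives $\operatorname{dist}(y,H_r)/2^r\in[1/4,2]$ for some $r$ in the block. For a given $y$, this can hold at no more than four scales. Thus
$$\sum I(v(y)\ne0)\le4\qquad\text{for all }y.\tag{3.16}$$

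**Lemma 2:** Let
$$\varepsilon=\iint|v(z+z')-v(z)1_U(z')-1_U(z)v(z')|\,\nu(dz)\nu(dz').$$
Then $\sum\varepsilon\lesssim\kappa N$.

**Proof:** First let $z'\in U$. The integrand is $|v(z+z')-v(z)|$. It is $\lesssim\kappa$, because $z'$ is within $2\delta$ of $A$. It vanishes unless $z\in H+[\ell_1/4,3\ell]\subset W$. So these pairs contribute $\lesssim\kappa\alpha$, and the same holds for pairs with $z\in U$.

If $z,z'\notin U$, the integrand is $v(z+z')$, which vanishes unless $z+z'\in[MA]_{4\ell}$. By (3.15), the pairs of this kind with $z\in W$ or $z'\in W$ contribute at most $6\kappa\alpha$. The terms considered so far sum to $\lesssim\kappa N$ over the blocks.

The remaining pairs form the set
$$\mathcal E=\{(z,z'):\ z,z'\notin[A]_{4\ell},\ v(z+z')\ne0\}.$$
Order the blocks by increasing scale. The sets $[A]_{4\ell}$ and $[MA]_{4\ell}$ increase in this order. Let $j(z)$ be the last block for which $z\notin[A]_{4\ell}$.

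Suppose that $(z,z')$ belongs to $\mathcal E$ for some block, and that $j(z)\le j(z')$. Then
$$z'\in[-z+MA]_{4\ell}\setminus[A]_{4\ell},$$
where $A$ and $\ell$ are now those of block $j(z)$. For fixed $z$, this set has $\nu$-measure at most $\kappa$, by (3.12). By symmetry, the union of all the sets $\mathcal E$ has $\nu\times\nu$-measure at most $6\kappa$. By (3.16), a pair belongs to at most four of them. □

### 3.4 Summing over the blocks

For a given block, write
$$a=\phi_{1_U\Delta},\qquad a_1=\phi_{v\Delta},\qquad b=\phi_{1_UQ},\qquad b_1=\phi_{vQ}.$$
The measure $\nu$ dominates $|\Delta|$, $Q$ and $|DQ|$. So the definition of $\varepsilon$ gives, at every frequency,
$$|a_1b+ab_1|\le|\phi_{v\Psi}|+\varepsilon,\qquad|\phi_{v\rho}|\le|a_1b'|+|ab_1'|+\varepsilon.\tag{3.17}$$

Let $V=[2A]_{4\delta}$, which contains $U+U$. The difference $1_V(z+z')-1_U(z)1_U(z')$ vanishes unless $z+z'\in V\subset[MA]_{4\ell}$ and one of $z,z'$ is outside $U$. By (3.15),
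$$|ab|\le|\phi_{1_V\Psi}|+18\kappa.\tag{3.18}$$

Both $v$ and $1_V$ satisfy the hypothesis of (3.9). To check this, fix an interval of length $\ell$. By the gap property, the points $\gamma$ that affect $v$ there lie within $\delta$ of one another. Let $\gamma_0$ be the smallest. On the interval, $v$ is zero to the left of $\gamma_0$, has Lipschitz constant $\lesssim1/\ell_1$, and is nonincreasing to the right of $\gamma_0+2\ell_1$. So its variation there is $\lesssim1$. Similarly, $V$ meets the interval in at most one subinterval.

Define the exceptional set of frequencies
$$X=\{|\phi_{v\Psi}|>\kappa/J\}\cup\{|\phi_{1_V\Psi}|>\kappa\}.$$
By (3.9), (3.16) and $\eta\le\kappa^7$,
$$\sum w_\ell(X)\lesssim\sum\eta M^2(J^2\|v\Psi\|+1)\lesssim\eta M^2J^2\le\kappa N^4\lesssim N^2\sqrt\kappa.\tag{3.19}$$

Outside $X$, both the sum and the product of the numbers $a_1b$ and $ab_1$ are small. Their product has modulus $|ab|\,|a_1b_1|\le19\kappa\alpha^2$, by (3.18). So one of them has modulus at most $5\alpha\sqrt\kappa$. By (3.17), both have modulus at most
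$$\tau=5\alpha\sqrt\kappa+\varepsilon+\kappa/J.$$
These bounds are summable: Lemma 2 gives $\sum\tau\lesssim N\sqrt\kappa$. Also $\tau\le1/2$ for large $N$, and $\log(1/\tau)\lesssim N$.

Apply (3.7) twice, with $\tau$ in place of $\theta$. First use the function $a_1$, with $R=1_UQ$ and $\beta=\|v\Delta\|$. Then use the function $a$, with $R=vQ$ and $\beta=1$. By (3.17),
$$\int|\phi_{v\rho}|\,dw_\ell\lesssim LN\tau+\|v\Delta\|\,T_L(Q)+T_L(vQ)+w_\ell(X).$$
Summing, and using (3.16) and (3.19), we get
$$\sum\int|\phi_{v\rho}|\,dw_\ell\lesssim LN^2\sqrt\kappa+T_L(Q).\tag{3.20}$$

It remains to pass from $v$ back to $s$. Let $0\le\chi\le1$ be smooth, equal to 1 on $[-2,2]$ and supported on $[-4,4]$. For $|y|\le4\ell$, the points $\gamma$ that affect $v(y)$ satisfy $|\gamma|\le6\ell$, and hence $|\gamma|\le\delta$. So $0\le v(y)-s(y)\lesssim\kappa$ there, and for all $y$,
$$|\chi(y/\ell)v(y)-s(y)|\lesssim\kappa\,I(v(y)\ne0).$$
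By (3.8), (3.16) and (3.20),
$$\sum\Big|\int s\,d\rho\Big|\lesssim LN^2\sqrt\kappa+T_L(Q).$$
This bounds the contribution of the good scales and proves Proposition 1. □

## 4 Rates with and without a bounded density

If $Q$ has a bounded density, only $O(\log n)$ scales matter, and Lemma 1 is enough. Let $Q$ be known and have mean zero, and write $\phi=\phi_Q$. Define
$$\tilde S_C=\sum_iY_iI(Y_i>C)+\frac1{2\pi}\sum_i\int_{|\phi(t)|>n^{-1/2}}e^{it(Y_i-C)}\,\frac{\phi'(t)}{t\,\phi(t)}\,e^{-t^2/(2n^2)}\,dt.\tag{4.21}$$
The cutoff is of the type used by Neumann (1997). For standard normal errors, (4.21) essentially subtracts the sinc kernel estimate of $nf(C)$.

**Theorem 3:** Let $n\ge2$, and let $Q$ have mean zero and a density bounded by $B$.

(i) If $p>1$ and $E|Z|^p\le1$, then $\mathcal R_n(\tilde S,Q)\lesssim n^{-q/2}\log^2n$.

(ii) If $Ee^{|Z|}\le2$, then $\mathcal R_n(\tilde S,Q)\lesssim n^{-1/2}\log^4n$.

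**Proof:** In both cases $E|Z|\le1$. Hence $|\phi(t)|\ge1/2$ for $|t|\le1/2$. Since $EZ=0$, we also have $|\phi'(t)|\lesssim|t|^{\min(p-1,1)}$, with $p=2$ in case (ii).

Let $\rho=G_n*DQ$ and $\Gamma=N(0,n^{-2})$. An interval of length $x$ has $|DQ|$-mass at most $LBx+T_L(Q)$. So
$$\|\rho-\rho*\Gamma\|_K\le LB/n+T_L(Q).$$
The measure $\rho*\Gamma$ has total mass zero, and the inversion formula gives
$$(\rho*\Gamma)(C,\infty)=-\frac1{2\pi}\int e^{-itC}\phi_{G_n}(t)\frac{\phi'(t)}t\,e^{-t^2/(2n^2)}dt.$$
Compare this with (4.21), using $E|\phi_{F_n}(t)-\phi_{G_n}(t)\phi(t)|\le n^{-1/2}$ and (2.5). We obtain
$$\mathcal R_n(\tilde S,Q)\lesssim\frac L{\sqrt n}+T_L(Q)+\int|\phi'|\min\Big(1,\frac{n^{-1/2}}{|\phi|}\Big)e^{-t^2/(2n^2)}\frac{dt}{|t|}.$$
The range $|t|\le1/2$ contributes $\lesssim n^{-1/2}$. Apply Lemma 1 to unit intervals covering the rest. This gives, with a constant free of $k$,
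$$\mathcal R_n(\tilde S,Q)\lesssim k\log n\,\{Ln^{-1/2}\log n+T_L(Q)\}.$$
For (i), take $k=\lceil p\rceil$ and $L=n^{1/(2p)}$. For (ii), take $k=\lceil\log n\rceil+1$ and $L=ek$, so that $T_L(Q)\le2\,k!\,L^{1-k}\le2L/n$. □

The exponent in part (i) is sharp, and it cannot be attained without the density bound.

**Theorem 4:** Let $p>1$. For every large $n$ there are mean zero laws $Q^{(1)}$ and $Q^{(2)}$ with $E|Z|^p\le1$, where $Q^{(1)}$ has a density bounded by a constant depending only on $p$, such that
$$\inf_{\tilde S}\mathcal R_n(\tilde S,Q^{(1)})\gtrsim n^{-q/2},\qquad\inf_{\tilde S}\mathcal R_n(\tilde S,Q^{(2)})\gtrsim n^{-q/4}.$$
The infima are over all estimators, possibly randomized, that know the error law.

**Proof:** We construct laws with $E|Z|^p\lesssim1$. Centering the errors only shifts the data and the threshold, and rescaling changes the risk by a constant factor.

We use Le Cam's two point method. Let $\Delta(\mathbb R)=0$ and $\|\Delta\|\le2$, and let $G_0$ be a probability measure. Draw the $\mu_i$ independently from one of the priors
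$$G_\pm=\frac{|\Delta|\pm\Delta+G_0}{\|\Delta\|+1}.$$
By (2.3), an estimator of $S_0$ yields an estimator of $(G_\pm*DQ)(0,\infty)$ with mean absolute error at most $\mathcal R_n+(EZ^2/n)^{1/2}$. Let $f_\pm$ be densities of $G_\pm*Q$ with respect to a common measure. If
$$\int\frac{(f_+-f_-)^2}{f_++f_-}\le\frac1{4n},\tag{4.22}$$
the two laws of the sample are at total variation distance at most $1/2$. It follows that
$$\mathcal R_n\ge\tfrac16|(\Delta*DQ)(0,\infty)|-(EZ^2/n)^{1/2}.\tag{4.23}$$

Take a smooth, even, nonnegative function on the circle, supported in $(-\pi/4,\pi/4)$ and not identically zero. Let $g(j)$, $j\in\mathbb Z$, be its squared Fourier coefficients, normalized to sum to one. Then $g$ is a symmetric law with all moments, $g(0)>0$, and $\phi_g$ is supported in $(-\pi/2,\pi/2)+2\pi\mathbb Z$. For $\bar g(j)=(-1)^jg(j)$ we therefore have
$$g*\bar g=0,\qquad Dg*\bar g=0.$$
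Write $g_j$ and $\bar g_j$ for the $j$-fold convolutions. Then $|\bar g_j|=g_j$ and $\bar g_j(\mathbb R)=0$. For $0<\epsilon<1/4$ put $L=\lceil\epsilon^{-1/p}\rceil$, so that $\epsilon L\asymp\epsilon^q$.

*The first law.* Take
$$Q=(1-\epsilon)g+\epsilon\delta_L,\qquad\Delta=\bar g_2*\delta_{-L},\qquad G_0=g.$$
Then $\Delta*Q=\epsilon\bar g_2$ and $G_\pm*Q\ge g_2/12$. So (4.22) holds when $\epsilon$ is a small multiple of $n^{-1/2}$. Also $\Delta*DQ=\epsilon L\bar g_2$, and $\bar g_2(0,\infty)=-g_2(0)/2$ by symmetry. Since $EZ^2\lesssim1+\epsilon L^2$, the last term of (4.23) is $o(\epsilon L)$. Hence $\mathcal R_n\gtrsim n^{-q/2}$.

Now add to each error an independent variable uniform on $(-1,0)$. This does not change $S_0$ and only randomizes the data. The new error law has a density bounded by 1.

*The second law.* Let $h=\epsilon^{-4}$. Let $\bar u$ be the odd signed measure with density $1/(2hx)$ on $e^{-2h}<|x|<e^{-h}$. Then $u=|\bar u|$ is a probability measure spread over many scales.

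Let $\bar u_a$ be the restriction of $\bar u$ to $|x|>a$. Its density has variation at most $2/(ha)$. Conditioning on the summand of smaller modulus gives
$$\bar u*\bar u=2\int_{a>0}(\delta_a-\delta_{-a})*\bar u_a\ \bar u(da),\qquad\text{so that}\qquad\|\bar u*\bar u\|\le4\epsilon^4.$$
Take
$$Q=(\tfrac12-\epsilon)g+\tfrac12(g*u+\bar g*\bar u)+\epsilon\delta_L,$$
$$\Delta=\bar g_3*\delta_{-L}*\bar u-2\epsilon\bar g_2,\qquad G_0=g*\delta_L.$$
Here $Q$ is a probability measure because $|\bar g*\bar u|\le g*u$. In $\Delta*Q$ the terms of order $\epsilon$ cancel, leaving
$$\Delta*Q=\tfrac12\,\bar g_4*\delta_{-L}*\bar u*\bar u-2\epsilon^2\,\bar g_2*\delta_L.$$
The first term is absolutely continuous, with norm at most $2\epsilon^4$. The second lives on the integers, where $G_\pm*Q\ge g_2*\delta_L/12$. So the left side of (4.22) is $\lesssim\epsilon^4$, and we may take $\epsilon$ to be a small multiple of $n^{-1/4}$.

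On the other hand, $\|D\bar u\|\le e^{-h}$, so in total variation
$$\Delta*DQ=\epsilon L\,\Delta*\delta_L+\tfrac12\,\Delta*D(\bar g*\bar u)=\epsilon L\,\bar g_3*\bar u+O(\epsilon+\epsilon^2L).$$
The measure $\bar u$ has mass zero and is supported in $(-1,1)$. Hence $(\bar g_3*\bar u)(0,\infty)=g_3(0)/2$. The last term of (4.23) is again $o(\epsilon L)$, and so $\mathcal R_n\gtrsim\epsilon L\asymp n^{-q/4}$. □

**Remark 3.** For mean zero laws with $E|Z|^p\le1$ and a fixed, sufficiently large density bound, the minimax exponent is exactly $q/2$. Over all laws with $E|Z|^p\le1$, we have shown only that it lies between $c_p/2$ and $q/4$. For finite variance these values are $1/90$ and $1/8$. We do not expect $c_p/2$ to be sharp.
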